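# RAPID MIXING ON THE OVERLAPS OF A MARKOV CHAIN DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

Decomposition theorems deduce rapid mixing of a reversible Markov chain from rapid mixing on overlapping pieces of its state space. We ask when the overlap of two pieces is itself rapidly mixing. We bound its spectral gap below by the gaps of the pieces times a "cycle gap," which measures how well the state space is simply connected. The probability of the overlap does not enter. For bounded-degree spin systems on $n$ sites with optimal relaxation time under all boundary conditions, the loss is a factor $O(n)$. For product measures it is $O(\sqrt n)$ when one piece is monotone. Both orders are best possible. In particular, the walk on the hypercube confined to a window around the median of any monotone Lipschitz function has relaxation time $O(n^{3/2})$, and the exponent is sharp.

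## 1. Introduction and main results

Suppose that the state space of a reversible Markov chain is covered by two sets $A$ and $B$, and that the chain mixes rapidly when confined to either one. Madras and Randall (2002) showed that it then mixes rapidly on $A\cup B$, provided that $A\cap B$ is not too small. Does it also mix rapidly on $A\cap B$?

The question arises whenever we condition a function $H$ to lie in a narrow window, since $\{t\le H\le t'\}$ is the overlap of $\{H\ge t\}$ and $\{H\le t'\}$. One-sided constraints are often much easier to analyze. For instance, they give monotone sets if $H$ is monotone.

In general the answer is no: two arcs can cover a circle and have a disconnected intersection. Our results say that the answer is yes when the state space has no holes, in a quantitative sense, and that many familiar state spaces have none.

Let $P$ be a Markov chain on a finite set $\Omega$, reversible with respect to a positive probability $\pi$. An *edge* is a pair $e=\{x,y\}$ of distinct states whose weight $w(e):=\pi(x)P(x,y)$ is positive. For $S\subset\Omega$, the restriction $P_{[S]}$ is the chain that rejects all moves leaving $S$. Put

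$$
\mathcal E_S(f):=\sum_{e=\{x,y\}\subset S}w(e)(f(x)-f(y))^2,\qquad
\mathcal V_S(f):=\min_{c\in\mathbb R}\sum_{x\in S}\pi(x)(f(x)-c)^2 .
$$

The *relaxation time* $\tau(S):=1/\mathrm{Gap}(P_{[S]})$ is the least constant in $[0,\infty]$ such that $\mathcal V_S\le\tau(S)\,\mathcal E_S$. For two pieces, the State Decomposition Theorem of Madras and Randall gives

$$
\mathrm{Gap}(P)\ge\tfrac14\,\pi[A\cap B]\,\min\{\mathrm{Gap}(P_{[A]}),\mathrm{Gap}(P_{[B]})\}. \tag{1}
$$

To measure the absence of holes we use functions on edges. A *form* $\omega$ assigns a number $\omega(x,y)=-\omega(y,x)$ to each oriented edge. Its norm is given by $\|\omega\|^2:=\sum_e w(e)\omega(e)^2$. The gradient of a function $h$ is the form $\nabla h(x,y):=h(y)-h(x)$, and

$$
\mathcal D(\omega):=\min_h\|\omega-\nabla h\|^2
$$

is the squared distance from $\omega$ to the gradients.

Next choose a family of oriented cycles of edges, called *cells*. In our applications they are triangles and squares. Give each cell $\sigma$, of length $|\sigma|$, a positive weight $w(\sigma)$, so that

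$$
\sum_{\sigma\ni e}|\sigma|\,w(\sigma)\le w(e)\qquad\text{for every edge }e. \tag{2}
$$

Let $d\omega(\sigma)$ be the sum of $\omega$ around $\sigma$, and let $\|d\omega\|^2:=\sum_\sigma w(\sigma)\,d\omega(\sigma)^2$. Then $d\nabla h=0$, and (2) with the Schwarz inequality gives $\|d\omega\|\le\|\omega\|$. The *cycle gap* is

$$
\mathrm{Gap}_1(P):=\inf_{\omega:\ \mathcal D(\omega)>0}\frac{\|d\omega\|^2}{\mathcal D(\omega)}\in[0,1].
$$

(We take it to be $1$ if every form is a gradient.) This is an eigenvalue of the combinatorial Laplacian of Eckmann (1944). It is positive exactly when the cells span all cycles over the reals.

Call $\{A,B\}$ a *thick cover* if $A\cup B=\Omega$ and every edge and every cell lies entirely in $A$ or entirely in $B$. Our first theorem is a counterpart of (1) for the intersection.

**THEOREM 1.1 (Overlap Theorem).** *If $\mathrm{Gap}_1(P)>0$, then every thick cover satisfies*

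$$
\tau(A\cap B)\le\frac12\Big(1+\frac1{\mathrm{Gap}_1(P)}\Big)\big(\tau(A)+\tau(B)\big).
$$

*In particular,*

$$
\mathrm{Gap}(P_{[A\cap B]})\ge\tfrac12\,\mathrm{Gap}_1(P)\,\min\{\mathrm{Gap}(P_{[A]}),\mathrm{Gap}(P_{[B]})\}.
$$

The cycle gap does not depend on $A$ and $B$, so it needs to be estimated only once for each chain. Our second theorem does this for spin systems, using only ordinary spectral gaps.

Let $G$ be a graph on the sites $1,\dots,n$ with degrees at most $\Delta$, where $\Delta\ge1$. For $x\in\{0,\dots,q-1\}^n$, let

$$
\pi(x)\propto\prod_i\psi_i(x_i)\prod_{ij\in E(G)}\psi_{ij}(x_i,x_j), \tag{3}
$$

where all factors take values in $\{0\}\cup[b,1]$ for some $b>0$. We assume that the spin $0$ is always allowed: a factor is positive whenever one of its arguments is $0$. The Ising, Potts and hard core models are examples. Let $\Omega$ be the support of $\pi$. Let $P$ be the Glauber dynamics, which picks a uniform site and resamples its spin from the conditional distribution.

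For a set $S$ of sites, an *$S$-face* is a maximal set of states that agree outside $S$. The cells are of two kinds. The *triangles* consist of three states that differ at only one site. The *squares* consist of four states obtained by independently choosing one of two spins at each of two sites, with the other spins fixed. An edge lies in at most $qn$ cells, so the weights

$$
w(\sigma):=\frac1{4qn}\min_{e\in\sigma}w(e)
$$

satisfy (2). A cover is thick whenever $\Omega\setminus A$ and $\Omega\setminus B$ are at Hamming distance at least $3$.

**THEOREM 1.2 (Cycle Gap Theorem).** *In the framework of (3), suppose that $\tau(F)\le n/\lambda$ for every face $F$, where $0<\lambda\le1$. Then $\mathrm{Gap}_1(P)\ge1/(Kn)$, where $K$ depends only on $q,\Delta,b$ and $\lambda$. Hence every thick cover satisfies*

$$
\tau(A\cap B)\le Kn\,\big(\tau(A)+\tau(B)\big). \tag{4}
$$

The hypothesis says that Glauber dynamics on any $k$ sites, with the other spins frozen, has spectral gap at least $\lambda/k$.

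The factor $n$ in (4) cannot be improved, even for the uniform distribution on the hypercube. Our third theorem shows that monotonicity of one piece reduces it to $\sqrt n$, which is again best possible. A set $B\subset\{0,1\}^n$ is *decreasing* if $y\in B$ and $x\le y$ imply $x\in B$. Increasing sets are defined similarly.

**THEOREM 1.3 (Monotone Overlap Theorem).** *Let $P$ be Glauber dynamics for the product measure on $\{0,1\}^n$ in which each coordinate equals $1$ with probability $p\in(0,1/2]$. If $\{A,B\}$ is a thick cover and $B$ is decreasing, then*

$$
\tau(A\cap B)\le24\,(1+\sqrt{np}\,)\big(\tau(A)+\tau(B)\big).
$$

The decomposition theorems that followed (1), such as those of Jerrum, Son, Tetali and Vigoda (2004) and Qin (2025), also pass from pieces to their union. We know of none that passes to an intersection.

The topological idea behind Theorem 1.1 is classical. By the Mayer–Vietoris sequence, two connected open sets covering a simply connected space have connected intersection. Babson and Benjamini (1999) and Timár (2013) give graph versions, which conclude connectivity only. In Riemannian geometry, McGowan (1993) made the sequence quantitative to bound eigenvalues on a union. Yang and Yu (2017) bound Laplace eigenvalues of a boundary in terms of Steklov eigenvalues of functions and forms.

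The proof of Theorem 1.2 combines a local-to-global step in the spirit of Garland (1973) with the reduction to small random components used by Chen, Liu and Vigoda (2021). A cochain complex built from one-site and two-site updates is used by Leake and Li (2026) to bound ordinary spectral gaps.

Applications occupy the remainder of this section. Theorem 1.1 is proved in Section 2, together with a converse and a version for densities. Sections 3 and 4 treat spin systems and monotone pieces, and can be read independently of each other. Section 5 contains the examples showing sharpness. The Appendix extends a known bound for monotone sets to biased measures.

### 1.1. Level sets of monotone functions

Let $P$ be as in Theorem 1.3, now with any $p\in(0,1)$. Ding and Mossel (2014) proved that, for $p=1/2$, the restriction of $P$ to a monotone set of constant probability is rapidly mixing. Fei and Ferreira Pinto (2025) obtained a relaxation time of the optimal order $n$, and Chen and Peres (2026) settled Ding and Mossel's question about the mixing time. We use the bound

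$$
\tau(A)\le4n/\pi[A]\qquad\text{for every nonempty increasing or decreasing set }A, \tag{5}
$$

which is checked for all $p$ in the Appendix.

These results rely on the fact that all upward moves, or all downward moves, are accepted. Neither holds under a two-sided constraint, and we know of no earlier polynomial bound in the generality of the next theorem. For its second part, let $X$ be the chain that picks two independent uniform sites and exchanges their spins. The chain $\tilde P:=(P+X)/2$ then makes insertions, deletions and exchanges.

**THEOREM 1.4.** *Let $H:\{0,1\}^n\to\mathbb R$ be increasing, and suppose that changing one coordinate changes $H$ by at most $1$.*

(a) *If $t'\ge t+2$ and $W:=\{t\le H<t'\}$ is nonempty, then*

$$
\tau(W)\le96\,n\Big(1+\sqrt{n\min\{p,1-p\}}\Big)\Big(\frac1{\pi[H\ge t]}+\frac1{\pi[H<t']}\Big).
$$

(b) *If $H$ is integer valued and $L:=\{H=k\}$ is nonempty, then*

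$$
1/\mathrm{Gap}(\tilde P_{[L]})\le16\,n(1+np)\Big(\frac1{\pi[H\ge k]}+\frac1{\pi[H\le k]}\Big).
$$

*For $p=1/2$, with the probabilities in the denominators at least $1/2$, the resulting orders $n^{3/2}$ and $n^2$ are best possible.*

For example, $H$ may be the matching number of a random graph, the rank of a random subset of a matroid, or the number of edge-disjoint open crossings in bond percolation. If $k$ is a median of $H$, then single-site dynamics conditioned on $H\in\{k,k+1\}$ has relaxation time $O(n^{3/2})$. The width $2$ in (a) cannot be reduced. When $H$ is the sum of the coordinates, a narrower window may contain only one level, and then no move is possible.

### 1.2. Other applications

The overlap may have exponentially small probability. Let $p=1/2$ and $c_1\ge c_2\ge\dots\ge c_n\ge0$. Morris and Sinclair (2004) proved that the restriction of $P$ to any nonempty knapsack set $\{c\cdot x\le t'\}$ has mixing time, and hence relaxation time, $O(n^{9/2+\varepsilon})$ for every $\varepsilon>0$. Complementing the coordinates gives the same bound for $\{c\cdot x\ge t\}$. These two sets form a thick cover when $t'-t\ge c_1+c_2$. Theorem 1.3 therefore gives

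$$
\tau(\{t\le c\cdot x\le t'\})=O(n^{5+\varepsilon}),
$$

uniformly over the weights and over all nonempty slabs of at least this width. We do not claim that this exponent is sharp.

For spin systems, let $\Delta\ge3$. Consider the hard core model with parameter $\gamma<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, or the Ising model with $(\Delta-1)\tanh|\beta|<1$. The approximate tensorization theorem of Chen, Liu and Vigoda (2021) implies that, in both cases, Glauber dynamics on $k$ sites with any frozen boundary has gap at least $\lambda/k$. Here $\lambda>0$ depends only on $\Delta$ and on $\gamma$ or $\beta$. Thus (4) holds throughout these ranges.

Together with Proposition 2.2 below, this gives an equivalence. For any thick cover in these models whose pieces have at least inverse polynomial probability, *the overlap is rapidly mixing if and only if both pieces are.*

## 2. Splitting a function on the overlap

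Write $C:=A\cap B$. The idea is to express a function on $C$ as the sum of a slowly varying function on $A$ and a slowly varying function on $B$.

For now, assume only that $A\cup B=\Omega$ and that every edge lies in $A$ or in $B$. Let $f$ be a function on $C$, extended by $0$ to $\Omega$. Define two forms:

$$
\xi:=\nabla f\cdot1\{e\subset C\},\qquad\omega:=\nabla f\cdot1\{e\not\subset B\}. \tag{6}
$$

Then $\|\xi\|^2=\mathcal E_C(f)$, and

$$
\omega=\nabla f-\xi\ \text{ on the edges in }A,\qquad\omega=0\ \text{ on the edges in }B. \tag{7}
$$

**LEMMA 2.1.** *For each real $t$ there are functions $f_A$ on $A$ and $f_B$ on $B$, and a form $\eta$ with $\|\eta\|^2=\mathcal D(\omega+t\xi)$, such that $f=f_A+f_B$ on $C$ and*

$$
\mathcal E_A(f_A)+\mathcal E_B(f_B)\le\|(1-t)\xi+\eta\|^2+\|t\xi-\eta\|^2. \tag{8}
$$

*If $\tau(A)$ and $\tau(B)$ are finite, then also*

$$
\mathcal V_C(f)\le\big(\tau(A)+\tau(B)\big)\big(\mathcal E_A(f_A)+\mathcal E_B(f_B)\big). \tag{9}
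$$

PROOF. Write $\omega+t\xi=\nabla h+\eta$ with $\|\eta\|$ minimal. Put $f_A:=f-h$ on $A$ and $f_B:=h$ on $B$. By (7), we have $\nabla f_A=(1-t)\xi+\eta$ on the edges in $A$, and $\nabla f_B=t\xi-\eta$ on the edges in $B$. This proves (8).

The quantity $\mathcal V_S^{1/2}$ is a seminorm that increases with $S$. Therefore

$$
\mathcal V_C(f)^{1/2}\le\mathcal V_A(f_A)^{1/2}+\mathcal V_B(f_B)^{1/2}\le\big(\tau(A)\mathcal E_A(f_A)\big)^{1/2}+\big(\tau(B)\mathcal E_B(f_B)\big)^{1/2},
$$

and (9) follows from the Schwarz inequality. □

For later use we record the case $t=0$:

$$
\mathcal V_C(f)\le\big(\tau(A)+\tau(B)\big)\big(2\mathcal E_C(f)+3\mathcal D(\omega)\big). \tag{10}
$$

PROOF OF THEOREM 1.1. We may assume that $\tau(A)$ and $\tau(B)$ are finite. Take $t=1/2$. By (7), $d(\omega+\xi/2)$ equals $-d\xi/2$ on the cells in $A$ and $d\xi/2$ on the cells in $B$. Since the cover is thick, there are no other cells. Hence

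$$
\|\eta\|^2\le\frac{\|d\xi\|^2}{4\,\mathrm{Gap}_1(P)}\le\frac{\|\xi\|^2}{4\,\mathrm{Gap}_1(P)}.
$$

By the parallelogram law, the right side of (8) equals $\frac12\|\xi\|^2+2\|\eta\|^2$. Thus

$$
\mathcal E_A(f_A)+\mathcal E_B(f_B)\le\frac12\Big(1+\frac1{\mathrm{Gap}_1(P)}\Big)\mathcal E_C(f), \tag{11}
$$

and (9) completes the proof. □

The reverse implication needs no cells.

**PROPOSITION 2.2.** *Suppose that $A\cup B=\Omega$, that every edge lies in $A$ or in $B$, and that $C\ne\emptyset$. Then*

$$
\tau(A)\le\tau(C)+\frac{\tau(\Omega)}{\pi[B]}\big(2+4\tau(C)\big).
$$

PROOF. Let $f$ be a function on $A$ with mean zero on $C$. Let $g$ equal $f$ on $A\setminus B$ and $0$ on $B$. Every edge on which $\nabla g\ne0$ lies in $A$, where $g=f-f1_C$. Since $\mathcal E_\Omega(u)\le2E_\pi u^2$ for every $u$, we get

$$
\mathcal E_\Omega(g)\le2\mathcal E_A(f)+4\mathcal V_C(f).
$$

Since $g$ vanishes on $B$, we have $\pi[B]\,E_\pi g^2\le\mathcal V_\Omega(g)\le\tau(\Omega)\mathcal E_\Omega(g)$. Now use $\mathcal V_A(f)\le E_\pi g^2+\mathcal V_C(f)$ and $\mathcal V_C(f)\le\tau(C)\mathcal E_A(f)$. □

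REMARK. Theorem 1.1 also holds for soft constraints, such as the windows used in umbrella sampling. For $\kappa:\Omega\to(0,1]$, let $\tau(\kappa)$ be the relaxation time of the Metropolis–Hastings chain with proposal $P$ and target proportional to $\kappa\pi$. If $\{A,B\}$ is thick, $\kappa_A=1$ on $A$ and $\kappa_B=1$ on $B$, then

$$
\tau(\kappa_A\kappa_B)\le\frac3{\mathrm{Gap}_1(P)}\big(\tau(\kappa_A)+\tau(\kappa_B)\big).
$$

To see this, let $\mathcal E_\kappa$ be the energy with the Metropolis–Hastings edge weights $w(e)\min_{x\in e}\kappa(x)$. Given $f$ on $\Omega$, split its restriction to $C$ as in (11), and extend $f_A$ and $f_B$ so that $f=f_A+f_B$ everywhere. An edge not in $A$ lies in $B$. On such an edge $\kappa_A=\kappa_A\kappa_B$ and $(\nabla f_A)^2\le2(\nabla f)^2+2(\nabla f_B)^2$. The same holds with $A$ and $B$ exchanged. Hence

$$
\begin{aligned}
\mathcal E_{\kappa_A}(f_A)+\mathcal E_{\kappa_B}(f_B)
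&\le3\big(\mathcal E_A(f_A)+\mathcal E_B(f_B)\big)+2\big(\mathcal E_{\kappa_A\kappa_B}(f)-\mathcal E_C(f)\big)\\
&\le3\,\mathcal E_{\kappa_A\kappa_B}(f)/\mathrm{Gap}_1(P).
\end{aligned}
$$

Since $\kappa_A\kappa_B\le\min\{\kappa_A,\kappa_B\}$, the proof of (9) now applies.

## 3. Spin systems

This section proves Theorem 1.2. We first show that a form which is far from the gradients stays far from them when a small random fraction of the sites is frozen. After a bounded number of repetitions, the free sites fall into small independent groups, which can be treated directly.

For a set $S$ of sites, let $\omega^S$ equal $\omega$ on the edges that change a site of $S$, and $0$ elsewhere. Put

$$
\mathcal D_S(\omega):=\min_h\|(\omega-\nabla h)^S\|^2 .
$$

The minimization takes place separately on each $S$-face. We write $(\cdot,\cdot)_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$.

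**LEMMA 3.1.** *Let $T$ be a set of sites, and let $S$ retain each site of $T$ independently with probability $\theta:=1-\lambda/2$. Then $E\,\mathcal D_S(\omega)\ge\frac14\mathcal D_T(\omega)$.*

PROOF. Subtracting a gradient changes neither side. So we may assume that $J:=\omega^T$ is orthogonal to all gradients, and then $\mathcal D_T(\omega)=\|J\|^2$. For $i\in T$, define the function $u_i$ by

$$
\langle J^{\{i\}},\nabla h\rangle=(u_i,h)_\pi\qquad\text{for all }h.
$$

Orthogonality says that $\sum_{i\in T}u_i=0$. By the definition of Glauber dynamics,

$$
\|(\nabla h)^{\{i\}}\|^2=\frac1n\sum_{\{i\}\text{-faces }F}\mathcal V_F(h)\le\frac1n\|h\|_\pi^2 .
$$

Taking $h=u_i$ in the definition of $u_i$ therefore gives $\|u_i\|_\pi^2\le\|J^{\{i\}}\|^2/n$. Now put

$$
u_S:=\sum_{i\in S}u_i=\sum_{i\in T}(1\{i\in S\}-\theta)\,u_i .
$$

The coefficients are independent with mean zero, so

$$
E\|u_S\|_\pi^2\le\theta(1-\theta)\|J\|^2/n. \tag{12}
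$$

In computing $\mathcal D_S(\omega)$ we may take $h$ to have mean zero on each $S$-face. The hypothesis of Theorem 1.2 then gives $\|(\nabla h)^S\|^2\ge(\lambda/n)\|h\|_\pi^2$. Thus

$$
\|(J-\nabla h)^S\|^2\ge\|J^S\|^2-2(u_S,h)_\pi+\frac\lambda n\|h\|_\pi^2\ge\|J^S\|^2-\frac n\lambda\|u_S\|_\pi^2 .
$$

Minimize over $h$, take expectations and use (12):

$$
E\,\mathcal D_S(\omega)\ge\theta\Big(1-\frac{1-\theta}\lambda\Big)\|J\|^2=\frac\theta2\|J\|^2\ge\frac14\|J\|^2 .\qquad\square
$$

**LEMMA 3.2.** *There is a constant $M=M(q,\Delta,b)\ge1$ such that, for every nonempty $S$,*

$$
\mathcal D_S(\omega)\le nM^{|S|}\sum_{\sigma\text{ in an }S\text{-face}}w(\sigma)\,d\omega(\sigma)^2 .
$$

PROOF. Say $S=\{1,\dots,k\}$, and fix an $S$-face $F$. For $x\in F$ and $0\le r\le k$, obtain $x^r$ by setting the spins at sites $r+1,\dots,k$ to $0$. Then $x^r\in F$, $x^k=x$, and $x^0$ does not depend on $x$. With the convention $\omega(z,z)=0$, let $h(x):=\sum_{r=1}^k\omega(x^{r-1},x^r)$. For an edge $\{x,y\}\subset F$,

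$$
(\omega-\nabla h)(x,y)=\sum_{r=1}^k\big[\omega(x^{r-1},x^r)+\omega(x^r,y^r)+\omega(y^r,y^{r-1})+\omega(y^{r-1},x^{r-1})\big].
$$

Suppose that $x$ and $y$ differ at site $i$. The bracket vanishes for $r<i$. For $r=i$ it is zero or the sum around a triangle, and for $r>i$ it is zero or the sum around a square. These cells are distinct, so

$$
(\omega-\nabla h)(x,y)^2\le k\sum_{\sigma\subset F}d\omega(\sigma)^2 .
$$

The face $F$ has at most $kq^{k+1}$ edges. Probabilities of states in $F$ differ by a factor of at most $b^{-(\Delta+1)k}$, and transition probabilities along edges lie between $b^{\Delta+1}/(qn)$ and $1/n$. Hence

$$
w(e)/w(\sigma)\le4q^2n\,b^{-(\Delta+1)(k+1)}
$$

for all edges $e$ and cells $\sigma$ in $F$. Summing over $e$ and then over $F$ proves the lemma. □

**LEMMA 3.3.** *If $S_1,\dots,S_m$ are the connected components of $S$ in $G$, then*

$$
\mathcal D_S(\omega)\le\sum_{k=1}^m\mathcal D_{S_k}(\omega)+\frac{4qn}\lambda\|d\omega\|^2 .
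$$

PROOF. It suffices to work on one $S$-face $F$, and we divide all weights by $\pi[F]$. By (3), $F$ is a product $F_1\times\dots\times F_m$ with product measure $\pi_1\otimes\dots\otimes\pi_m$. The probabilities of moves in one factor do not depend on the other factors. Let $w_k$ be the edge weights of the $k$th factor, let $\nabla_k$ be the gradient in that factor, and let $L_k:=\nabla_k^*\nabla_k$. The operators $L_k$ commute. Each copy of $F_k$ is a face, so their nonzero eigenvalues are at least $\lambda/n$.

Write $\omega^{S_k}=\nabla_kg_k+\eta_k$ with $\nabla_k^*\eta_k=0$. The contribution of $F$ to $\mathcal D_{S_k}(\omega)$ is $\|\eta_k\|^2$. Its contribution to $\mathcal D_S(\omega)$ is

$$
\sum_k\|\eta_k\|^2+\min_h\sum_k\|\nabla_k(g_k-h)\|^2. \tag{13}
$$

Expand in a joint orthonormal eigenbasis of the $L_k$. Consider a basis vector with eigenvalues $t_k$, not all zero, and let $\hat g_k$ be the coefficient of $g_k$. Then

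$$
\min_{\hat h}\sum_kt_k(\hat g_k-\hat h)^2=\frac{\sum_{k<l}t_kt_l(\hat g_k-\hat g_l)^2}{\sum_kt_k}\le\frac n\lambda\sum_{k<l}t_kt_l(\hat g_k-\hat g_l)^2 .
$$

So the minimum in (13) is at most

$$
\frac n\lambda\sum_{k<l}\|\nabla_k\nabla_l(g_l-g_k)\|_\otimes^2. \tag{14}
$$

Here $\|\cdot\|_\otimes$ gives the square $\sigma=e_k\times e_l\times\{z\}$ the weight $w_k(e_k)w_l(e_l)\prod_{j\ne k,l}\pi_j(z_j)$. For each side $e$ of $\sigma$, this weight equals $w(e)$ times a transition probability. It is therefore at most $\min_{e\in\sigma}w(e)/n=4q\,w(\sigma)$.

On these squares, suitably oriented,

$$
d\omega=\nabla_k\omega^{S_l}-\nabla_l\omega^{S_k}=\nabla_k\nabla_l(g_l-g_k)+\nabla_k\eta_l-\nabla_l\eta_k .
$$

The first term on the right is orthogonal to the other two, because $\nabla_l^*\eta_l=0$ and $\nabla_k^*\eta_k=0$. Hence (14) is at most $(4qn/\lambda)\sum_{\sigma\subset F}w(\sigma)\,d\omega(\sigma)^2$. □

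PROOF OF THEOREM 1.2. Let $r$ be the least integer with $\theta^r\le1/(2\Delta^2M)$. Let $S$ contain each site independently with probability $\theta^r$. Applying Lemma 3.1 $r$ times gives

$$
\mathcal D(\omega)\le4^r\,E\,\mathcal D_S(\omega).
$$

A site $i$ lies in at most $\Delta^{2k}$ connected sets of size $k$, as one sees by walking around a spanning tree. Writing $S(i)$ for the component of $S$ that contains $i$, we obtain

$$
E\big[M^{|S(i)|};\,i\in S\big]\le\sum_{k\ge1}(\Delta^2M\theta^r)^k\le1 .
$$

Apply Lemma 3.3, and then apply Lemma 3.2 to each component. A cell that changes site $i$ can be counted in Lemma 3.2 only for the component $S(i)$. Therefore

$$
\mathcal D(\omega)\le4^r\Big(1+\frac{4q}\lambda\Big)\,n\,\|d\omega\|^2 .
$$

This is the bound on the cycle gap, and (4) follows from Theorem 1.1. □

## 4. Monotone pieces

We now work on $\{0,1\}^n$ and prove Theorem 1.3 and the upper bounds in Theorem 1.4. For the form $\omega$ of (6), $d\omega$ is supported near the boundary of $B$. The gain comes from the fact that the boundary of a monotone set is thin.

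Let $E$ denote expectation under $\pi$. Put $\bar p:=1-p$, $s:=\sqrt{p\bar p}$ and $\nu:=\sqrt{np}$. Write $x^{i0}$ and $x^{i1}$ for $x$ with its $i$th coordinate set to $0$ and $1$, and write $g^{i0}(x):=g(x^{i0})$, and so on. Define

$$
D_ig:=s\,(g^{i1}-g^{i0}),\qquad I(g):=\sum_iE(D_ig)^2 .
$$

For $g=1$, the next lemma is, up to a constant, the familiar bound on the total influence of a monotone set. We need a version with a weight.

**LEMMA 4.1.** *Let $U$ be decreasing, and let $r_U(x):=|\{i:x\in U,\ x^{i1}\notin U\}|$. Then every function $g$ satisfies*

$$
p\,E[r_U\,g^2]\le(1+2\nu)\big(2Eg^2+I(g)\big).
$$

PROOF. Write $N:=Eg^2$, $I:=I(g)$, $\delta_i:=g^{i1}-g^{i0}$ and $Y:=\sum_i(p-x_i)$. Every function $u$ satisfies $E[Yu]=s^2\sum_iE[u^{i0}-u^{i1}]$. Taking $u=\varphi g^2$, where $0\le\varphi\le1$, gives

$$
E[Y\varphi g^2]=s^2\sum_iE\big[(\varphi^{i0}-\varphi^{i1})(g^{i0})^2-\varphi^{i1}(2g^{i0}\delta_i+\delta_i^2)\big]. \tag{15}
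$$

We also have

$$
s^2\sum_iE(g^{i0})^2\le\nu^2N,\qquad s^2\sum_iE\delta_i^2=I,\qquad s^2\sum_iE|g^{i0}\delta_i|\le\nu\sqrt{NI}.
$$

First take $\varphi=1_U$. The terms containing $\varphi^{i0}-\varphi^{i1}$ in (15) add up to $pE[r_Ug^2]$, so

$$
pE[r_Ug^2]\le E[Y_+g^2]+2\nu\sqrt{NI}+I .
$$

Next take $\varphi=\min\{1,Y_+/\nu\}$. Then $\varphi^{i0}-\varphi^{i1}\le1/\nu$ and $Y_+\le\nu+Y\varphi$, so (15) gives

$$
E[Y_+g^2]\le2\nu N+2\nu\sqrt{NI}.
$$

Combining the two bounds and using $2\sqrt{NI}\le N+I$, we get $pE[r_Ug^2]\le4\nu N+(1+2\nu)I$. □

We also need an exact formula for $\mathcal D$. For any form $\omega$, let $\omega_i(x):=s\,\omega(x^{i0},x^{i1})$. Then $n\|\omega\|^2=\sum_iE\omega_i^2$ and $(\nabla h)_i=D_ih$. For $i\ne j$, the function

$$
\beta_{ij}:=D_i\omega_j-D_j\omega_i
$$

equals, at $x$, $s^2$ times the sum of $\omega$ around the square through $x$ in directions $i,j$, suitably oriented.

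The functions $\chi_S:=\prod_{i\in S}\big((x_i-p)/s\big)$ form an orthonormal basis, and $D_i\chi_S=1\{i\in S\}\chi_{S\setminus\{i\}}$. Write $\omega_i=\sum_{S\ni i}a_{S,i}\,\chi_{S\setminus\{i\}}$. Then

$$
\beta_{ij}=\sum_{S\ni i,j}(a_{S,j}-a_{S,i})\,\chi_{S\setminus\{i,j\}} .
$$

The gradients are the forms for which $a_{S,i}$ does not depend on $i$. Minimizing separately for each $S$ gives

$$
n\mathcal D(\omega)=\sum_{|S|\ge2}\frac1{|S|}\sum_{\substack{i,j\in S\\ i<j}}(a_{S,j}-a_{S,i})^2\le\frac12\sum_{i<j}E\beta_{ij}^2. \tag{16}
$$

To keep the benefit of the factor $1/|S|$, define

$$
\alpha_{ij}:=\sum_{S\ni i,j}\frac{a_{S,j}-a_{S,i}}{|S|}\,\chi_{S\setminus\{i,j\}} .
$$

Then $\alpha_{ji}=-\alpha_{ij}$, and the equality in (16) can be written in two ways:

$$
n\mathcal D(\omega)=\sum_{i<j}E[\alpha_{ij}\beta_{ij}]=\sum_{i<j}\big(2E\alpha_{ij}^2+I(\alpha_{ij})\big). \tag{17}
$$

PROOF OF THEOREM 1.3. Let $\xi$ and $\omega$ be as in (6). On a square contained in $B$ we have $d\omega=0$. Any other square lies in $A$, so that $d\omega=-d\xi$ there by (7). Its top corner is outside $B$, because $B$ is decreasing. Hence $\xi$ vanishes on its two upper sides, and on any lower side not contained in $B$.

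Let $B_j:=\{x:x^{j1}\in B\}$, which is a decreasing set. We have shown that $|\beta_{ij}|\le T_{ij}+T_{ji}$, where

$$
T_{ij}(x):=s\,|\xi_j(x^{i0})|\;1\{x^{i0}\in B_j,\ x^{i1}\notin B_j\}.
$$

Neither $T_{ij}$ nor $\alpha_{ij}$ depends on $x_i$. Conditioning on $x_i=0$ gives

$$
E\big[|\alpha_{ij}|\,T_{ij}\big]=\sqrt{p/\bar p}\;E\big[|\alpha_{ij}|\,|\xi_j|\;1\{x\in B_j,\ x^{i1}\notin B_j\}\big].
$$

Put $g_j:=(\sum_{i\ne j}\alpha_{ij}^2)^{1/2}$. Use the first expression in (17), and apply the Schwarz inequality, first in $i$ and then in $(j,x)$. Since $\bar p\ge1/2$,

$$
n\mathcal D(\omega)\le\sum_jE\Big[|\xi_j|\,g_j\sqrt{2p\,r_{B_j}}\Big]\le\big(n\|\xi\|^2\big)^{1/2}\Big(2\sum_jpE[r_{B_j}g_j^2]\Big)^{1/2}. \tag{18}
$$

The triangle inequality in Euclidean space gives $I(g_j)\le\sum_{i\ne j}I(\alpha_{ij})$. By Lemma 4.1 and the second expression in (17),

$$
\sum_jpE[r_{B_j}g_j^2]\le(1+2\nu)\cdot2n\mathcal D(\omega).
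$$

Substituting into (18) yields $\mathcal D(\omega)\le4(1+2\nu)\,\mathcal E_C(f)$. Now (10) gives

$$
\tau(C)\le(14+24\nu)\big(\tau(A)+\tau(B)\big).\qquad\square
$$

PROOF OF THE UPPER BOUNDS IN THEOREM 1.4. (a) The values of $H$ on an edge or a square differ by at most $2$. So $A:=\{H\ge t\}$ and $B:=\{H<t'\}$ form a thick cover. If $p\le1/2$, combine Theorem 1.3 with (5). If $p>1/2$, first complement all coordinates and exchange the roles of $A$ and $B$.

(b) Let $A:=\{H\ge k\}$ and $B:=\{H\le k\}$, so that $C=L$. This cover need not be thick, but every edge lies in $A$ or in $B$, so (10) applies. A state of $B$ with a neighbor outside $B$ belongs to $L$. By (6), $d\omega(\sigma)=0$ unless the square $\sigma$ has exactly two or exactly three corners in $B$.

If it has two, they form a lower side $e\subset L$, and $d\omega(\sigma)=\pm\nabla f(e)$. If it has three, its two middle corners $y,z$ lie in $L$ and differ by an exchange, and $d\omega(\sigma)=\pm(f(y)-f(z))$.

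The square contributes $s^4\pi[\sigma]\,d\omega(\sigma)^2$ to $\sum_{i<j}E\beta_{ij}^2$, where $\pi[\sigma]$ is the total probability of its corners. In the first case $s^4\pi[\sigma]=np\,w(e)$, and $e$ lies in fewer than $n$ squares. In the second case $s^4\pi[\sigma]\le n^2p\,\pi(y)X(y,z)$, and $\{y,z\}$ determines $\sigma$.

Let $\tilde{\mathcal E}_L$ be the energy on $L$ for the chain $\tilde P$. Then (16) gives $\mathcal D(\omega)\le np\,\tilde{\mathcal E}_L(f)$. Also $\mathcal E_L\le2\tilde{\mathcal E}_L$. So (10) yields

$$
\mathcal V_L(f)\le(4+3np)\big(\tau(A)+\tau(B)\big)\,\tilde{\mathcal E}_L(f),
$$

and (5) finishes the proof. □

## 5. Sharpness

Throughout this section $\pi$ is uniform on $\{0,1\}^n$, $n$ is large, and $c$ denotes a positive absolute constant.

*The factor $n$ in (4).* Let $u:=x_1+\dots+x_{n-1}$, and put

$$
A:=\{x_n=1\}\cup\{u\not\equiv0\bmod4\},\qquad B:=\{x_n=0\}\cup\{u\not\equiv2\bmod4\}.
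$$

The complements are at distance at least $3$, so the cover is thick. The set $A$ contains the face $F=\{x_n=1\}$, for which $\tau(F)=n$. Each other state $x\in A$ is joined to its own neighbor in $F$ by an edge of weight $\pi(x)/(2n)$. Comparing $f(x)$ with the value at that neighbor gives

$$
\mathcal V_A(f)\le3\mathcal V_F(f)+4n\big(\mathcal E_A(f)-\mathcal E_F(f)\big)\le4n\,\mathcal E_A(f).
$$

Thus $\tau(A)\le4n$, and likewise $\tau(B)\le4n$.

On $C=A\cap B$, let $f(x)$ be the integer nearest to $u$ that is congruent mod $4$ to $2$ if $x_n=0$, and to $0$ if $x_n=1$. Then $|f-u|\le1$. Along edges in $C$, the function $f$ changes only when $x_n$ does, so $\mathcal E_C(f)\le1/n$. Every $(x_1,\dots,x_{n-1})$ has an extension in $C$, so $\mathcal V_C(u)\ge(n-1)/8$, and hence $\mathcal V_C(f)\ge cn$. Therefore $\tau(C)\ge cn^2$. This shows that Theorems 1.1 and 1.2 are both sharp up to constants.

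*The factor $\sqrt n$ in Theorem 1.3 and the exponent $3/2$.* Let $n$ be divisible by $4$, and let $\ell:=\lceil\sqrt n\,\rceil$. Let $u$ and $v$ be the sums of the first and second halves of the coordinates, each minus $n/4$. The function

$$
H:=\max\big\{u+v,\ \min\{0,\ \max(u,v)-\ell\}\big\}
$$

is increasing and integer valued, and changes by at most $1$ along an edge. Both $\{H\ge0\}$ and $\{H<2\}$ have probability at least $1/2$, so by (5) their relaxation times are at most $8n$. Their overlap is

$$
W=\{u+v\in\{0,1\}\}\ \cup\ \{u+v<0,\ \max(u,v)\ge\ell\}.
$$

It consists of two large regions joined by a thin band.

Let $f$ be $(u-v)/\ell$ truncated to $[-1,1]$. States of $W$ outside the band have $|u-v|>2\ell$, so $f$ changes only along edges inside the band. The band has probability $O(n^{-1/2})$, and so

$$
\mathcal E_W(f)=O(n^{-1/2}\ell^{-2})=O(n^{-3/2}).
$$

The sets $\{u\ge\ell,\ u+v<0\}$ and $\{v\ge\ell,\ u+v<0\}$ each have probability at least $c$, by the central limit theorem. The function $f$ equals $1$ on the first and $-1$ on the second. Hence $\mathcal V_W(f)\ge c$ and $\tau(W)\ge cn^{3/2}$.

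*The exponent $2$ in Theorem 1.4(b).* Take $H=x_1+x_2$ and $k=1$. Inside $L$, the coordinate $x_1$ changes only when sites $1$ and $2$ are exchanged, which has probability $n^{-2}$ under $\tilde P$. The test function $x_1$ gives $\mathrm{Gap}(\tilde P_{[L]})\le2n^{-2}$. This completes the proof of Theorem 1.4.

## APPENDIX

**The Fei–Ferreira Pinto bound for biased measures.** For $p=1/2$, inequality (5) is due to Fei and Ferreira Pinto (2025), with a better constant. Chang, Sun and Yu (2025) gave a proof by induction on $n$. We follow their induction, with a different auxiliary function, and check that it works for every $p$.

By symmetry we may take $A$ increasing. Put $a:=\pi[A]$ and $\Psi(a):=a/(4-2a)$, so that $\Psi(a)\ge a/4$. We prove that

$$
n\,\mathcal E_A(f)\ge\Psi(a)\,\mathcal V_A(f).
$$

In dimension $0$ both sides are taken to be zero.

Let $A_0\subset A_1$ be the sections of $A$ at $x_n=0$ and $x_n=1$. Let $a_0\le a_1$ be their probabilities, so that $a=\bar pa_0+pa_1$. If $a_0=0$, the claim follows from the induction hypothesis, since $\Psi$ is increasing.

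Otherwise, for $z=0,1$, let $f_z$ be the section of $f$, let $m_z$ be its mean on $A_z$, and let $V_z:=\mathcal V_{A_z}(f_z)$. Put $Q:=E[(f_1-f_0)^2;A_0]$. The induction hypothesis and the decomposition of variance give

$$
\begin{aligned}
n\,\mathcal E_A(f)&\ge\bar p\,\Psi(a_0)V_0+p\,\Psi(a_1)V_1+p\bar p\,Q,\\
\mathcal V_A(f)&=\bar pV_0+pV_1+p\bar p\,\frac{a_0a_1}a(m_1-m_0)^2 .
\end{aligned}
$$

Let $\delta:=a_1-a_0$ and $s_z:=1/\big((2-a)(2-a_z)\big)$. Then $\Psi(a_1)-\Psi(a)=\bar p\,\delta s_1$ and $\Psi(a)-\Psi(a_0)=p\,\delta s_0$. After dividing by $p\bar p$, it suffices to show that

$$
Q+\delta s_1V_1\ge\delta s_0V_0+\frac{a_0a_1}{4-2a}(m_1-m_0)^2. \tag{19}
$$

Let $m'$ be the mean of $f_1$ on $A_0$, and let $V':=\mathcal V_{A_0}(f_1)$. Separating means from fluctuations, on $A_0$ and on $A_1\setminus A_0$, gives

$$
Q\ge\big(\sqrt{V_0}-\sqrt{V'}\big)^2+a_0(m'-m_0)^2,\qquad\delta V_1\ge\delta V'+a_0a_1(m_1-m')^2 .
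$$

Apply the inequality $y^2+cz^2\ge\frac c{1+c}(y+z)^2$, first with $c=\delta s_1$ and then with $c=a_1s_1$. The left side of (19) is then at least

$$
\frac\delta{1/s_1+\delta}\,V_0+\frac{a_0a_1}{1/s_1+a_1}(m_1-m_0)^2 .
$$

Finally, $1/s_0-1/s_1=(2-a)\delta\ge\delta$, and $1/s_1+a_1=4-2a-a_1(1-a)\le4-2a$. This proves (19), and with it (5). □
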